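# Batch Recentering at Large Depth: Extreme Values and Kingman's Coalescent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nachum, Bondaschi, Gastpar and Khina observed that a deep random network that recenters its batch and applies ReLU gathers all inputs into one cluster, apart from a single odd point. We determine the scaling limit of this process for Gaussian weights, at every width above a polylogarithm of the batch size $n$. The inputs are i.i.d. in a fixed dimension, with a light or a heavy unbounded tail. At depth $1\ll t\ll n$, the variance is carried by a fraction $(1-\gamma)/t$ of the inputs, where $\gamma$ is the extreme-value index of the data, and their norms follow a generalized Pareto law. For light tails, which include all Gaussian laws, the kurtosis of a neuron is asymptotic to $6t$. For these laws, the number of inputs outside the cluster at depth $\tau n$ converges to the number of blocks of Kingman's coalescent at time $2\tau$. In particular, the odd point is alone with limiting probability $\prod_{j\ge1}(1-e^{-2j\tau})^3$.

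## Introduction

A fully connected layer with batch normalization (BN) [6] acts on a batch of $n$ vectors in four steps.

1. Multiply every vector by a weight matrix.
2. *Recenter*: subtract from each neuron its average over the batch.
3. *Rescale*: divide each neuron by its standard deviation over the batch.
4. Apply a non-linearity, here ReLU.

Nachum et al. [15] studied these steps separately at initialization. Their main finding concerns steps 1, 2 and 4, a combination also known as mean-only BN [17]. For inputs $x_1,\dots,x_n\in\mathbb R^k$, its centered representations are

$$u_i^0=x_i-\frac1n\sum_j x_j,\qquad u_i^{t+1}=\Phi_t(u_i^t)-\frac1n\sum_j\Phi_t(u_j^t),\qquad \Phi_t(u)=\sqrt{2/d}\;\mathrm{ReLU}(W_tu).\tag{1}$$

The matrices $W_t$ have $d$ rows and independent $\mathcal N(0,1)$ entries. Multiplying a whole layer by a positive scalar changes only the scale of later layers, so the weight variance plays no role.

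In the experiments of [15], the batch ends as one cluster and one distant point, typically the input of largest norm. That paper proves a version of this for scalar inputs and deterministic weights $\pm I$. For Gaussian weights it gives one-layer statements in expectation. It leaves open how the batch reaches its final shape, how many layers this takes, and which property of the data decides the outcome.

### Our Contribution

We answer these questions for the network (1).

- Theorem 1 concerns an arbitrary batch. It shows that the network aligns the large inputs along one ray and subtracts a common, growing threshold from their norms.
- Theorem 2 identifies the motion of the threshold for random batches. It follows an ordinary differential equation driven by the extremes of the data.
- Corollary 3 and Theorem 4 solve this equation at depths $t\ll n$ and $t\asymp n$.

For Gaussian inputs the results are as follows, whatever the mean, covariance and fixed dimension.

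| Depth | Inputs outside the cluster | Their norms, up to a common factor |
|---|---|---|
| $1\ll t\ll n$ | $(1+o(1))\,n/t$ | exponentially distributed |
| $t=\tau n$ | number of Kingman blocks at time $2\tau$ | distributed as the block frequencies |
| $t=\tau n$, then $\tau\to\infty$ | one | the odd point |

The proofs are in the appendices.

> **Notation.** We write $\operatorname{av}_i=\frac1n\sum_i$, $y_+=\max(y,0)$, $r_i^t=|u_i^t|$ and $Q_t=\operatorname{av}_i(r_i^t)^2$. Positive constants $c,C$ may change from line to line, and "whp" means with probability tending to one. We allow $d=\infty$. Then $\Phi_t$ is replaced by the positively homogeneous map $\Phi$ of a Hilbert space $\mathcal H$ with the arc-cosine kernel [3]:
> $$\langle\Phi u,\Phi u'\rangle=\mathbb E\langle\Phi_tu,\Phi_tu'\rangle=|u||u'|J(\theta),\qquad J(\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\quad\theta=\angle(u,u').$$

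### Related Work

Rescaling in linear networks is analyzed in [4]. For full BN with ReLU, [21] studies the neighborhood of a permutation-symmetric fixed point, and [8] proves concentration under an ergodicity assumption. Labatie [11] observed that pre-activations of deep BN networks become fat-tailed. The collapse of angles in ReLU networks without recentering is studied in [5, 7].

Mallat and Waldspurger [13] iterate centering and a modulus, and use an energy identity of the type in Lemma 6. Waldspurger [20] relates the one-dimensional version of their transform to the tail of the input law.

The scalar recursion $s_{t+1}=s_t+\mathbb E(Y-s_t)_+$, which emerges below, is Moser's recursion from optimal stopping [14]. Its extreme-value asymptotics are due to Kennedy and Kertz [9], and tails select self-similar profiles in a similar way in models of coarsening [2]. Our task is to derive this recursion from a random network and to follow it down to the last few inputs. The energy comparison in Appendix B.3 follows an idea from the theory of gradient flows [18].

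## I. Recentering Followed by ReLU Thresholds the Norms

At finite width, each layer multiplies all aligned vectors by nearly the same random gain. To remove it, fix a unit vector $e_0$, pass it through the layers without recentering, and set

$$\Psi_t=\Phi_t/|\Phi_t(e_t)|,\qquad e_{t+1}=\Psi_t(e_t).$$

In this section, (1) is run with $\Psi_t$ in place of $\Phi_t$. Define the subtracted mean and the *threshold* by

$$m_t=\operatorname{av}_i\Psi_t(u_i^t),\qquad s_0=0,\qquad s_{t+1}=s_t+\langle m_t,e_{t+1}\rangle .$$

The threshold is nondecreasing, because ReLU outputs have nonnegative inner products.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Take any batch with $Q_0>0$. Let $1/n\le\eta\le1/C$, $d\ge(\eta^{-1}\log n)^8$ and $B\ge\eta^{-2}\sqrt{Q_0}$. With probability at least $1-1/n$, for all $i$ and all $t\le n^2$ with $s_t\le B$:*

1. $|r_i^t-(r_i^0-s_t)_+|\le C\eta(B+r_i^0)$.
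2. *If $t\ge\eta^{-2}$, then* $|u_i^t-r_i^te_t|\le C\eta(B+r_i^0)$.

*Interpretation.* On scales well above the typical norm, the network acts as the scalar map $r\mapsto(r-s_t)_+$. In the tree model of [15], this is the branch made only of positive transformations. An input joins the cluster when the threshold reaches its norm.

The theorem does not give the speed of the threshold. It locates each member of the cluster only up to $\eta B$, and these errors together far exceed the contribution of a few outliers to $m_t$. The next section determines the speed.

## II. The Scaling Limit

From now on the inputs are independent copies of a fixed random vector $x\in\mathbb R^k$ of one of two types.

**Definition.** The law is *heavy-tailed with index* $\gamma\in(0,\frac12)$ if $\mathbb P(|x-\mathbb Ex|>r)$ is regularly varying with exponent $-1/\gamma$.

It is *light-tailed*, with index $\gamma=0$, if $x-\mathbb Ex=RV$ with $R\ge0$ and $V$ independent, $\operatorname{ess\,sup}|V|=1$, and, for all large $r<r'$,

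$$\frac{\mathbb P(R>r')}{\mathbb P(R>r)}=\exp\Big(-\int_r^{r'}\psi(s)\frac{ds}{s}\Big).$$

Here $\psi$ is nondecreasing, regularly varying and unbounded.

**Example.** Every Gaussian law with covariance $\Sigma\ne0$ is light-tailed, with $R=\|\Sigma\|^{1/2}\chi_k$ and $\psi(r)\sim r^2/\|\Sigma\|$. So is every density proportional to $\exp(-\|x\|^p)$, for any norm and any $p>0$. In both cases $\psi$ is monotone because $\log R$ has a log-concave density. Student laws with finite variance are heavy-tailed.

Let $\ell=-1/\gamma$, and let $\Lambda_\gamma$ be the measure on $(\ell,\infty)$ with

$$\Lambda_\gamma(y,\infty)=(1+\gamma y)^{-1/\gamma}.$$

For $\gamma=0$, read $\ell=-\infty$ and $e^{-y}$.

We observe the network at depths of order $N=N_n\to\infty$, in two regimes.

- If $N=o(n)$, let $\Lambda=\Lambda_\gamma$.
- If $N=n$, let $\Lambda$ be a Poisson process with intensity $\Lambda_\gamma$.

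Put $H_p(z)=\int(y-z)_+^p\,\Lambda(dy)$, and define $z(\tau)$ by

$$\tau=\int_\ell^{z(\tau)}\frac{dy}{H_1(y)},\qquad\text{that is,}\qquad z'=H_1(z),\quad z(0+)=\ell.\tag{2}$$

The integral converges at $\ell$ and diverges at the top of the support of $\Lambda$. Thus $z(\tau)$ is defined for all $\tau>0$.

**Theorem 2.** *For each law of either type there is $C_0$ such that the following holds when $d\ge(\log n)^{C_0}$. There are scores $y_i$, given by a deterministic $N$-dependent function of $x_i$, and there are levels $z_t$, scalars $\kappa_t>0$ and unit vectors $e_t$, with these properties as $n\to\infty$.*

1. *The measure $\Lambda_n=\frac Nn\sum_i\delta_{y_i}$ and the path $\tau\mapsto z_{\lfloor\tau N\rfloor}$ converge jointly in distribution to $\Lambda$ and $z(\cdot)$. The convergence is vague on $(\ell,\infty]$ and locally uniform on $(0,\infty)$, respectively.*
2. *Let $\Delta_i^t=\kappa_tu_i^t-(y_i-z_t)_+e_t$. Uniformly for $t/N$ in a compact subset of $(0,\infty)$,*
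$$\max_i\frac{|\Delta_i^t|}{1+(y_i)_+}\to0\qquad\text{and}\qquad\frac Nn\sum_i|\Delta_i^t|^2\to0\qquad\text{in probability.}$$
3. *Whp, for all but $o(N)$ of these layers, the average of the outputs $\Phi_t(u_i^t)$ over the cluster $\{i:y_i\le z_t\}$ makes an angle $\pi/2-o(1)$ with $e_{t+1}$.*

*Interpretation.* By item 2, the centered representation is asymptotically of rank one, and all its variance sits on the inputs above the level. Item 1 gives the motion of that level. Item 3 is the orthogonality between the cluster and the outliers seen in [15].

**Corollary 3.** *In the setting of Theorem 2, let $t\to\infty$ with $t=o(n)$. The following limits hold in probability.*

1. *There are scales $\rho_t$ such that, for every $\alpha>0$,*
$$\frac tn\,\#\{i:r_i^t>\alpha\rho_t\}\to(1-\gamma)(1+\gamma\alpha)^{-1/\gamma}.$$
2. *For light tails, a given neuron with weights $w$ has kurtosis*
$$\frac{\operatorname{av}_i\langle w,u_i^t\rangle^4}{(\operatorname{av}_i\langle w,u_i^t\rangle^2)^2}=(6+o(1))\,t.$$
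3. *For Gaussian inputs and $d=\infty$, $\;Q_t=(1+o(1))\|\Sigma\|/(t\log t)$.*

For comparison, a large orthonormal batch loses a fraction $1/\pi$ of its variance per layer. That rate underlies the gradient growth factor $\pi/(\pi-1)$ in mean-field analyses of BN [12, 21]. Item 3 shows that, in (1), a Gaussian tail already replaces this geometric decay by a polynomial one.

## III. The Odd Point and Kingman's Coalescent

In Kingman's coalescent [10], the number of blocks starts from infinity and jumps from $j$ to $j-1$ at rate $j(j-1)/2$. Given that there are $j$ blocks, their frequencies form a ranked uniform point of the simplex. Let $r^t_{(1)}\ge r^t_{(2)}\ge\cdots$ be the ranked norms at depth $t$, padded with zeros.

**Theorem 4.** *Let the inputs be light-tailed and $d\ge(\log n)^{C_0}$. At depth $t=\lfloor\tau n\rfloor$, the sequence $(r^t_{(j)}/r^t_{(1)})_{j\ge1}$ converges in distribution in the supremum norm, jointly for finitely many $\tau>0$. The limit has a finite number $K_\tau$ of nonzero entries.*

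1. *The process $(K_\tau)_{\tau>0}$ has the law of the block count of Kingman's coalescent at times $2\tau$.*
2. *Given $K_\tau=j$, the nonzero entries, divided by their sum, form a ranked uniform point of the simplex.*
3. *The time $T=\min\{\tau:K_\tau=1\}$ has mean one, and*
$$\lim_{\alpha\downarrow0}\lim_{n\to\infty}\mathbb P\big(r^t_{(2)}\le\alpha\,r^t_{(1)}\big)=\mathbb P(T\le\tau)=\prod_{j\ge1}(1-e^{-2j\tau})^3 .$$
4. *Whp, the input attaining $r^t_{(1)}$ is at distance $(1-o(1))\max_i|x_i-\mathbb Ex|$ from $\mathbb Ex$. If $x-\mathbb Ex$ is rotation invariant, it is whp the farthest input. This last conclusion also holds for every heavy-tailed law.*

*Interpretation.* Isolating the odd point takes about as many layers as there are inputs, and this depth remains random in the limit. The odd point is alone with limiting probability about $0.002$ at depth $n/4$, $0.61$ at depth $n$, and $0.95$ at depth $2n$. Item 4 proves, for these laws, the observation of [15] about the largest norm.

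The connection with the coalescent is an identity of laws. The outliers themselves do not merge with each other. They fall into the cluster one at a time.

## Discussion

Recentering subtracts the same vector from every input, while ReLU aligns the large inputs and nearly preserves their norms. Together the two steps lower all large norms by the same amount, which magnifies their ratios. A deep network therefore responds to ever rarer inputs, and the limiting laws depend on the data only through $\gamma$.

Our results do not cover bounded data or an input dimension that grows with $n$, and we have not optimized $C_0$. They allow any common rescaling of a layer, but not the separate rescaling of each neuron in full BN. Whether the fat tails observed in [11] follow the same law remains open.

## Appendix A. Proof of Theorem 1

Constants in this appendix are absolute. Put $\epsilon=d^{-1/4}$ and $\delta=e^{-c_0\sqrt d}$, with $c_0$ small. Both vanish if $d=\infty$. The assumptions give $\epsilon\log n\le\eta^2$ and $\delta\le n^{-10}$.

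Elementary calculus shows that, on $[0,\pi]$,

$$J(\theta)-\cos\theta\asymp\theta^3,\qquad J(\theta)-J(\pi-\theta)=\cos\theta,\qquad J(\theta)-\tfrac12\cos\theta\ge\tfrac1\pi.\tag{3}$$

In particular, $\Phi$ preserves norms and is 1-Lipschitz, and $\theta^*=\arccos J(\theta)$ satisfies $\theta^*\le\theta-c\theta^2$. For fixed $u,u'$, Bernstein's inequality gives, outside an event of probability $Ce^{-c\sqrt d}$,

$$|\langle\Phi_tu,\Phi_tu'\rangle-\langle\Phi u,\Phi u'\rangle|\le\epsilon|u||u'|,\qquad|\Phi_tu-\Phi_tu'|\le(1+\epsilon)|u-u'|.\tag{4}$$

Errors of this size cannot be summed over $n^2$ layers, so we need a finer estimate. Let $f(\theta)=\sin\theta$ on $[0,\pi/3]$, continued with slope $\frac12$ on $[\pi/3,\pi]$. Then $\frac12\le f'\le1$.

**Lemma 5.** *Let $e,u$ be unit vectors at angle $\theta$. Put $\lambda=|\Phi_tu|/|\Phi_te|$ and $\theta'=\angle(\Phi_tu,\Phi_te)$. There are centered random variables $\xi,\zeta$, bounded by $C\epsilon\theta$, such that with probability at least $1-\delta$,*

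$$|\lambda-1|\le C\epsilon\theta,\qquad\theta'\le3\theta,\qquad|\lambda-1-\xi|\le C\epsilon^2\theta^2+\delta,\qquad\lambda f(\theta')\le f(\theta)-c\theta^2+\zeta+\delta .$$

*Proof.* The cases $\theta=0$ and $d=\infty$ are immediate. Otherwise it suffices to find an event $\Omega$ with $\mathbb P(\Omega^c)\le Ce^{-c\sqrt d}$ such that

$$|\log\lambda|+|\lambda f(\theta')-f(\theta^*)|\le C\epsilon\theta\ \text{ on }\Omega,\qquad\mathbb E[\lambda f(\theta')\mid\Omega]\le f(\theta)-c\theta^2+\delta.\tag{5}$$

Indeed, let $\xi$ and $\zeta$ be $\log\lambda$ and $\lambda f(\theta')$ minus their means given $\Omega$, and set both to zero off $\Omega$. A reflection exchanges $e$ and $u$, so $\log\lambda$ is symmetric. Its truncation at $C\epsilon\theta$ therefore has mean zero, and $|\mathbb E[\log\lambda\mid\Omega]|\le\delta$. The four claims follow.

Let $\theta_0$ be a small constant. For $\theta\ge\theta_0$, (5) follows from (4) and $f(\theta^*)\le f(\theta)-c\theta^2$, since $d$ is large.

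For $\theta<\theta_0$, write $W_te=g$ and $W_tu=g\cos\theta+h\sin\theta$, with $g,h$ independent standard Gaussian vectors. Define, coordinatewise,

$$h^\theta=\frac{(g\cos\theta+h\sin\theta)_+-g_+\cos\theta}{\sin\theta},\qquad h^0=h\,\mathbf 1_{g>0}.$$

Both $h_j^\theta$ and $h_j^0$ lie between $0$ and $h_j$, and they agree unless $|g_j|\le|h_j|\tan\theta$. Let $\Omega$ be the event that all inner products among $g_+,h^\theta,h^0$ are within $\epsilon d$ of their means. Let $\Pi$ be the projection orthogonal to $g_+$. Then

$$\lambda=\frac{|g_+\cos\theta+h^\theta\sin\theta|}{|g_+|},\qquad\lambda\sin\theta'=\sin\theta\,\frac{|\Pi h^\theta|}{|g_+|}.$$

Replacing the inner products by their means turns these expressions into $1$ and $\sin\theta^*$. On $\Omega$ this changes them by $O(\epsilon\theta)$. Since $\theta'\le\pi/2$, we also get $f(\theta')=\sin\theta'$. This proves the first part of (5).

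For the second part, put

$$Z=|h^\theta|^2-|h^0|^2,\qquad Z'=\sum_jh_j^2\,\mathbf 1\{|g_j|\le|h_j|\tan\theta\}.$$

Then $|Z|\le Z'$, $\;|\langle h^\theta-h^0,g_+\rangle|\le Z'\tan\theta$, and $\mathbb EZ'\le Cd\theta$. The kernel formula gives

$$\mathbb EZ=-d\cos\theta\,\frac{J(\theta)-\cos\theta}{\sin^2\theta}\le-cd\theta .$$

On $\Omega$ we have $|\Pi h^\theta|^2-|\Pi h^0|^2=Z+O(\theta Z')$ and $2|\Pi h^0||g_+|=(1+O(\epsilon))d$. By concavity of the square root,

$$\frac{|\Pi h^\theta|}{|g_+|}\le\frac{|\Pi h^0|}{|g_+|}+\frac Zd+C(\epsilon+\theta)\frac{Z'}d .$$

Given that $g$ has exactly $m\ge2$ positive entries, the first term on the right has mean $\mathbb E\chi_{m-1}\cdot\mathbb E\chi_m^{-1}$, which equals $1$. On $\Omega$ we do have $m\ge2$. Since $|Z|\le|h|^2$, it follows that

$$\mathbb E\big[|\Pi h^\theta|/|g_+|\,;\Omega\big]\le1-c\theta+C(\epsilon+\theta)\theta+C\,\mathbb P(\Omega^c)^{1/2}.$$

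This gives (5) when $\theta_0$ and $\epsilon$ are small. ∎

Apply Lemma 5 at each layer, conditionally on the past, to $e_t$ and the direction of each $u_i^t$. For $u_i^t=0$, put $\theta=0$. Apply (4) to $\pm e_t$ and the $u_i^t$. We work on the event that all these estimates hold for $t\le n^2$. Its complement has probability $O(n^{-7})$.

We also use one martingale bound. Suppose that $M_0=0$ and $|M_{l+1}-M_l|\le C\epsilon\sqrt{AD_l}$, where $A>0$ is fixed and $D_l$ is known at time $l$. The exponential supermartingale of Azuma and Hoeffding, with parameter $1/(\epsilon A)$, shows that with probability at least $1-2n^{-10}$,

$$|M_t|\le C\eta^2\Big(A+\sum_{l<t}D_l\Big)\quad\text{for all }t.\tag{6}$$

We apply (6) only $O(n^2)$ times, so the total failure probability is below $1/n$.

Write $\sigma_t=s_{t+1}-s_t$ and $\bar r_t=\operatorname{av}_ir_i^t$. Let $e^-_{t+1}$ be the direction of $\Phi_t(-e_t)$, which is orthogonal to $e_{t+1}$.

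**Lemma 6.** *On these events, for $t\le t'\le n^2$,*

$$\tfrac14\bar r_t\le\sigma_t\le|m_t|\le2\bar r_t,\qquad\langle m_t,e^-_{t+1}\rangle=(1+O(\epsilon))\sigma_t,\qquad|m_t|^2\ge(2-\eta)\sigma_t^2,\tag{7}$$

$$\Big|Q_{t'}-Q_t+\sum_{t\le l<t'}|m_l|^2\Big|\le\eta Q_t.\tag{8}$$

*Proof.* By (4), the components of $m_t$ along $e_{t+1}$ and $e_{t+1}^-$ are $\operatorname{av}rJ(\theta)$ and $\operatorname{av}rJ(\pi-\theta)$, up to $O(\epsilon\bar r_t)$. The batch is centered, so $\operatorname{av}r\cos\theta=0$. By (3), the two averages are equal and at least $\bar r_t/\pi$. Bessel's inequality and $\lambda\le2$ complete (7).

For (8), fix $t$ and put $A=Q_t$, which we may assume is positive. Stop the martingales below when $Q_l$ first exceeds $2A$. At layer $l$, let $D_l=\operatorname{av}r^2\theta^2$ and $P_l=\operatorname{av}r^2f(\theta)$.

We have $Q_{l+1}=\operatorname{av}\lambda^2r^2-|m_l|^2$. The function $u\mapsto|u|^2f(\angle(u,e))$ has local Lipschitz constant $C|u|$, and $\bar r_l\le4|m_l|$. Lemma 5 therefore gives

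$$Q_{l+1}-Q_l+|m_l|^2=2\operatorname{av}r^2\xi+O(\epsilon^2D_l+\delta A),$$

$$P_{l+1}\le P_l-cD_l+\operatorname{av}r^2\zeta+C|m_l|^2+C\delta A .$$

By Cauchy–Schwarz, both martingale increments are at most $C\epsilon\sqrt{AD_l}$. Summing the second line and using (6) yields $\sum D_l\le C(A+\sum|m_l|^2)$. The first line then gives

$$\Big|Q_{t'}-A+\sum|m_l|^2\Big|\le C\eta^2\Big(A+\sum|m_l|^2\Big).$$

Since $Q_{t'}\ge0$, we get $\sum|m_l|^2\le2A$. Thus (8) holds up to and including the stopping time, which therefore does not occur. ∎

*Proof of Theorem 1.* Fix an input and write $r_l,\theta_l$ for its norm and its angle to $e_l$. Put $A=B+r_0$, $D_l=r_l\theta_l^2$ and $U_l=r_lf(\theta_l)$. Stop the martingales when $r_l$ first exceeds $2A$. If $s_t\le B$, Lemma 6 gives

$$\sum_{l<t}|m_l|\le8A,\qquad\sum_{l<t}|m_l|^2\le2\eta^4A^2 .$$

The function $u\mapsto|u|f(\angle(u,e))$ is Lipschitz, so

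$$U_{l+1}\le U_l-cD_l+r_l\zeta_l+C|m_l|+C\delta A.\tag{9}$$

Summing and using (6) gives $\sum_{l<t}D_l\le CA$. A second use of (6) shows that all partial sums of $(\lambda_l-1)r_l$ are $O(\eta^2A)$.

For $w\ne0$ we have $0\le|w-m|-|w|+\langle w/|w|,m\rangle\le|m|^2/(2|w|)$. Hence

$$r_{l+1}=r_l-\sigma_l+(\lambda_l-1)r_l+O\big(\theta_l|m_l|+|m_l|^2/r_l\big).$$

Over the steps with $r_l\ge\eta A$, Cauchy–Schwarz bounds the sum of the last term by $C(\eta^{3/2}+\eta^3)A$. So $r_l+s_l$ changes by $O(\eta A)$ along any run of such steps.

This proves item 1 up to the first time that $r_l<\eta A$. From then on, $(r_0-s_t)_+\le C\eta A$. Every later run starts from a norm at most $C\eta A$, and $s_l$ is nondecreasing, so also $r_t\le C\eta A$. Item 1 follows, and it shows that the stopping does not occur.

Finally, (9) implies $U_{l+1}\le U_l-cU_l^2/A+C\eta^2A$. Thus $U_l$ drops by at least $\pi\eta^2A$ per step while it exceeds a suitable multiple of $\eta A$, and it never rises by more than $C\eta^2A$. Since $U_0\le\pi A$, we get $U_t\le C\eta A$ for $t\ge\eta^{-2}$. Item 2 follows from $|u^t-r_te_t|\le2U_t$. ∎

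## Appendix B. Proof of Theorem 2

We may assume $\mathbb Ex=0$. Constants now depend on the law. Put $\eta=(\log N)^{-5}$, and define two scales $b$ and $a$.

- For heavy tails, $b$ is the $(1-1/N)$-quantile of $|x|$, and $a=\gamma b$. Here $b\ge N^c$.
- For light tails, $\mathbb P(R>b)=1/N$ and $a=b/\psi(b)$. Here $b/a\to\infty$, and $\psi(b/2)\log2\le\log N\le b^C$.

In both cases,

$$b/a\le C\log N,\qquad b\ge(\log N)^c.\tag{10}$$

The extremes have size $b$ and differ from each other on the scale $a$. For light tails, Theorem 1 applied at layer zero need not resolve this scale. We first run polylogarithmically many layers, which makes the variance small enough.

### B.1. The score

**Lemma 7.** *There are deterministic $t_0\le(\log N)^C$, $S=o(b)$ and $Y:\mathbb R^k\to[0,\infty)$ such that, for all $x$ and $\alpha\ge1$,*

$$\big|Y(x)-|x|\big|\le S,\qquad(\alpha-1)(|x|-2S)\le Y(\alpha x)-Y(x)\le(\alpha-1)|x|.\tag{11}$$

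*Whp, the network (1) satisfies*

$$|r_i^{t_0}-Y(x_i)|\le\eta^2(b+|x_i|)\ \text{ for all }i,\qquad Q_{t_0}\le\eta^4(b\log N)^2.\tag{12}$$

*For heavy-tailed or rotation-invariant laws, $Y$ depends only on $|x|$.*

*Proof.* For heavy tails, take $t_0=S=0$ and $Y(x)=|x|$.

For light tails, embed $\mathbb R^k$ in $\mathcal H$ and define the infinite-width population network

$$F_0(x)=x,\qquad\mu_t=\mathbb E\,\Phi F_t(x),\qquad F_{t+1}=\Phi F_t-\mu_t .$$

Take $t_0=\lceil\eta^{-8}\rceil$, $Y=|F_{t_0}|$ and $S=\sum_{t<t_0}|\mu_t|$. Rotation invariance of the law passes to $Y$ through the kernel recursion.

Each $F_t$ is 1-Lipschitz. By induction, for $t\le t_0$,

$$\big||F_t(x)|-|x|\big|\le S,\qquad|F_t(\alpha x)-\alpha F_t(x)|\le(\alpha-1)S.$$

These facts give (11).

*Decay of the variance.* Let $\bar Q_t=\mathbb E|F_t|^2$. Then $\bar Q_{t+1}=\bar Q_t-|\mu_t|^2$, and $|\mu_t|\ge\mathbb E|F_t|/\pi$ by (3). As $F_t$ is centered and 1-Lipschitz, $\|F_t\|_q\le2\|x\|_q<\infty$ for every $q>2$. Hölder's inequality gives $\mathbb E|F_t|\ge c_q\bar Q_t^{(q-1)/(q-2)}$. Therefore

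$$\bar Q_{t+1}\le\bar Q_t-c_q\bar Q_t^{1+q/(q-2)},\qquad\text{so}\qquad\bar Q_t\le C_qt^{-1+2/q}.$$

By Cauchy–Schwarz, $\sum_{t\le l<2t}|\mu_l|\le(t\bar Q_t)^{1/2}$, so $S\le C_qt_0^{1/q}$. Taking $q$ large and using (10) gives $S=o(b)$. Taking $q=4$ gives $\mathbb EY^2\le C\eta^4$.

*Comparison with (1).* Put $\beta=\eta^2/(t_0^2\log N)$. By Markov's inequality, whp $\operatorname{av}_i|x_i|^2\le b^2$ and $|\operatorname{av}_iF_t(x_i)|\le n^{-1/4}\le\beta b$ for all $t\le t_0$. We construct linear isometries $\iota_t$ into $\mathcal H$ for which the errors $E_i^t=\iota_tu_i^t-F_t(x_i)$ stay small. We start from the inclusion. If $d=\infty$, every $\iota_t$ is the identity.

As a function of $\tilde x=x/(b+|x|)$, the vector $F_t(x)/(b+|x|)$ obeys the recursion of $F_t$ with $\mu_t$ replaced by $(1-|\tilde x|)\mu_t/b$. It is therefore 2-Lipschitz in $\tilde x$, and its norm is at most one. So the $n$ vectors $F_t(x_i)/(b+|x_i|)$ contain a $\beta$-net of size $M\le(C/\beta)^k$. Choose $C_0$ so that $M\epsilon\le\beta^2$ and $t_0\epsilon\le1$.

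Given $\iota_t$, extend $W_t$ by independent Gaussian columns, so that $\Phi_t$ also acts on the vectors $F_t(x_i)$. By (4), the Gram matrices $G,G'$ of the images of the net under $\Phi_t$ and $\Phi$ differ entrywise by at most $\epsilon$. By [1, Theorem X.1.1],

$$\|G^{1/2}-G'^{1/2}\|\le\|G-G'\|^{1/2}\le\beta .$$

The two images are isometric to the columns of these square roots. Hence some isometry $\iota_{t+1}$ matches them within $\beta$.

Now use homogeneity and the Lipschitz bound in (4), which holds whp for all $O(nt_0)$ pairs involved. The vectors $w_i=\iota_{t+1}\Phi_tu_i^t-\Phi F_t(x_i)$ satisfy

$$|w_i|\le(1+\epsilon)|E_i^t|+4\beta(b+|x_i|),\qquad E_i^{t+1}=w_i-\operatorname{av}_jw_j-\operatorname{av}_jF_{t+1}(x_j).$$

Centering does not increase the mean square. By induction, $(\operatorname{av}_i|E_i^t|^2)^{1/2}\le Ct_0\beta b$, and the same bound holds for $|\operatorname{av}_jw_j|$. A second induction gives $|E_i^{t_0}|\le Ct_0^2\beta(b+|x_i|)$, which proves the first part of (12). The second part follows from it, $\mathbb EY^2\le C\eta^4$ and Markov's inequality. ∎

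### B.2. Extremes of the score

**Lemma 8.** *There is $b'\sim b$ such that $y_i=(Y(x_i)-b')/a$ has the following properties for large $N$.*

1. *$N\,\mathbb P(y_i>y)\to\Lambda_\gamma(y,\infty)$ for $y>\ell$.*
2. *$N\,\mathbb P(y_i>y)\le C(1+y)^{-q}$ for $y\ge0$ and some $q>2$. For light tails, any $q$ is allowed.*
3. *For light tails, $N\,\mathbb P(y_i>-j)\ge e^{cj}$ for integers $0\le j\le b/(3a)$.*

*Proof.* For heavy tails, take $b'=b$ and use regular variation and Potter's bounds [16].

For light tails, let $y'\ge y\ge b/2$ and $v\ne0$. By (11), $Y(Rv)>y$ exactly when $R$ exceeds a number $R_v(y)$. Uniformly in $v,y,y'$,

$$R_v(y)=(1+o(1))\frac y{|v|},\qquad\frac{R_v(y')}{R_v(y)}=1+(1+o(1))\frac{y'-y}y.\tag{13}$$

Since $\psi\to\infty$, the quantity $N\,\mathbb P(R>\alpha b)$ tends to $0$ for $\alpha>1$ and to $\infty$ for $\alpha<1$. As $\operatorname{ess\,sup}|V|=1$, the solution of $\mathbb P(Y>b')=1/N$ satisfies $b'\sim b$.

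Fix $y\in\mathbb R$ and a small $\alpha>0$. The event $|V|<1-\alpha$ contributes $o(1/N)$ to $\mathbb P(Y>b'+ay)$. For $|v|\ge1-\alpha$, (13) and regular variation of $\psi$ give

$$\frac{\mathbb P(R>R_v(b'+ay))}{\mathbb P(R>R_v(b'))}=\exp\big(-y(1+O(\alpha)+o(1))\big).$$

Letting $\alpha\downarrow0$ proves item 1.

On $[b/3,\infty)$ we have $\psi\ge cb/a$. So (13) also gives, for $y'\ge y\ge b/2$,

$$\mathbb P(Y>y')\le\mathbb P(Y>y)\Big(1+\frac{y'-y}{2y}\Big)^{-cb/a}.$$

Taking $y=b'$ proves item 2, because $b/a\to\infty$. Iterating with $y'=y+a$ proves item 3. ∎

Item 1 implies $\Lambda_n\to\Lambda$. For $N=n$ this is the Poisson limit theorem for i.i.d. triangular arrays [16], and for $N=o(n)$ it follows from Chebyshev's inequality. By item 2, the integrals $\int(y-z)_+^p\,d\Lambda_n$ converge jointly to $H_p(z)$, locally uniformly in $z>\ell$. This holds for $p=1,2$, and also for $p=4$ when the tails are light.

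By Skorokhod's representation and a passage to subsequences, we may assume that these convergences hold almost surely. We may also assume that (12) and the estimates of Appendix A, as used below, hold for all large $n$.

### B.3. The speed of the threshold

Apply Theorem 1 to the batch at layer $t_0$, with $B=b\log N$. Count layers from $t_0$, which shifts time by $o(N)$, and use the normalization of Section I. Let $\kappa_t$ combine this normalization with division by $a$. Put

$$z_t=\frac{s_t-b'}a,\qquad v_t=N(z_{t+1}-z_t),\qquad q_t=\frac{NQ_t}{a^2},\qquad\omega=\frac{C}{(\log N)^3}.$$

Let $t_1=\lceil\eta^{-2}\rceil$. By Theorem 1 and (10)–(12), for $t_1\le t\le n^2$ with $s_t\le B$,

$$\big|u_i^t/a-(y_i-z_t)_+e_t\big|\le\omega\,(1+(y_i)_+).\tag{14}$$

Lemma 5 gives $|\Psi_tu_i^t-r_i^te_{t+1}|\le C|u_i^t-r_i^te_t|$. So (14) also holds with $\Psi_tu_i^t$ and $e_{t+1}$ in place of $u_i^t$ and $e_t$.

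By (8) and (12), $q_t\le N$ and every step of $z_t$ is at most $\omega$. Also $s_{t_1}\le(2t_1Q_0)^{1/2}=o(a)$, so $z_{t_1}\to\ell$.

Fix levels $\ell<z_-<z_\circ<z_+$ with $H_1(z_+)>0$. Let $\mathsf T(z)$ be the first time that $z_t\ge z$. In Steps 3 to 5, constants may depend on these levels and on $\Lambda$.

**Step 1: a lower bound on the speed.** We have $v_t=\frac Na\operatorname{av}_i\langle\Psi_tu_i^t,e_{t+1}\rangle$, and every term is nonnegative. Keeping only the inputs with $y_i>z$, we get

$$v_t\ge\int_{y>z}\big[(y-z_t)_+-\omega(1+y_+)\big]\,\Lambda_n(dy).\tag{15}$$

In particular, uniformly for $t_1\le t<\mathsf T(z_+)$,

$$v_t\ge H_1(\max(z_t,z_-))-o(1).\tag{16}$$

Thus $z_+$ is reached within $O(N\log N)$ layers, inside the range where (14) holds.

**Step 2: low levels take little time.** We claim that, for every $\alpha>0$,

$$\lim_{z\downarrow\ell}\limsup_n\mathbb P(\mathsf T(z)>\alpha N)=0.\tag{17}$$

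For heavy tails, $z_0=\ell$, and (16) gives $\limsup\mathsf T(z)/N\le(z-\ell)/H_1(z)$.

For light tails, put $j_1=\lfloor b/(3a)\rfloor$. By Lemma 8 and Chebyshev's inequality, with probability at least $1-Ce^{-cj_0}$ we have $\Lambda_n(-j,\infty)\ge\frac12e^{cj}$ for all $j_0\le j\le j_1$. Then (15) gives $v_t\ge\frac14e^{cj}$ whenever $z_t\le-j-1$. Adding the times spent in unit intervals,

$$\mathsf T(-j_0-1)\le t_1+CNe^{-cj_0}+CNj_1e^{-cj_1}+Cj_1=CNe^{-cj_0}+o(N).$$

This proves (17).

**Step 3: the cluster loses its energy.** Suppose $\mathsf T(z_-)\le t\le\mathsf T(z_+)$. By (14), the inputs with $y_i>z_-$ contribute $H_2(z_t)+o(1)$ to $q_t$. The others have norms at most $C\omega a$. They contribute at most $C\omega N\bar r_t/a$, which is at most $C\omega v_t$ by (7). Hence

$$H_2(z_t)-o(1)\le q_t\le H_2(z_t)+o(1)+C\omega v_t.\tag{18}$$

In these units, Lemma 6 gives

$$q_{t'}+(2-\eta)\sum_{t\le l<t'}v_l\,(z_{l+1}-z_l)\le(1+\eta)q_t.\tag{19}$$

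We claim that $v_{t_*}\le\omega^{-1/2}$ at some time $t_*$ with $z_-\le z_{t_*}<z_\circ$. If not, (18) gives $v_t\ge c\,\omega^{-1/2}q_t$ throughout this window. By (19), the level cannot advance by a large multiple of $\omega^{1/2}$ while $q_l$ stays above half its starting value. So $q_t$ is halved at least $c\,\omega^{-1/2}\gg\log N$ times in the window. This contradicts $H_2(z_\circ)-o(1)\le q_t\le N$.

At the time $t_*$, (18) gives $q_{t_*}=H_2(z_{t_*})+o(1)$.

**Step 4: the matching upper bound.** Let $t_*\le t\le\mathsf T(z_+)$. Since $H_2'=-2H_1$ and the steps are $o(1)$,

$$H_2(z_{t_*})-H_2(z_t)=2\sum_{t_*\le l<t}H_1(z_l)(z_{l+1}-z_l)+o(1).$$

Combining this with (19) gives

$$\big[q_t-H_2(z_t)\big]+2\sum_{t_*\le l<t}\big[v_l-H_1(z_l)\big](z_{l+1}-z_l)\le o(1).$$

By (16) and (18), each bracket is at least $-o(1)$. The steps have bounded sum, and each is at least $c/N$. Therefore, uniformly in $t$,

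$$q_t=H_2(z_t)+o(1),\qquad\frac1N\sum_{t_*\le l<t}|v_l-H_1(z_l)|=o(1).\tag{20}$$

Consequently,

$$\frac{\mathsf T(z_+)-\mathsf T(z_\circ)}N=\sum_{\mathsf T(z_\circ)\le l<\mathsf T(z_+)}\frac{z_{l+1}-z_l}{H_1(z_l)}+o(1)\longrightarrow\int_{z_\circ}^{z_+}\frac{dy}{H_1(y)} .$$

**Step 5: conclusion.** Let $z_\circ\downarrow\ell$ and use (17). The rescaled hitting times converge in probability to the integral in (2). Inverting these monotone functions proves item 1.

The first part of item 2 is (14). For the second part, (14) handles the inputs with $y_i>z_-$. These inputs account for $H_2(z_t)+o(1)$ of $q_t$, so by (20) the remaining inputs contribute $o(1)$.

For item 3, (20) gives $v_t=H_1(z_t)+o(1)$ for all but $o(N)$ layers. The inputs with $y_i>z_t$ contribute $H_1(z_t)e_{t+1}+o(1)$ to $Nm_t/a$. The cluster's contribution therefore has component $o(1)$ along $e_{t+1}$. By (7), its component along $e^-_{t+1}$ is $H_1(z_t)+o(1)\ge c$. ∎

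## Appendix C. Proofs of Corollary 3 and Theorem 4

*Proof of Corollary 3.* Take $N=t$. For $\Lambda=\Lambda_\gamma$, equation (2) becomes $\Lambda_\gamma(z(\tau),\infty)=(1-\gamma)/\tau$. Moreover,

$$\Lambda_\gamma\big(z+\alpha(1+\gamma z),\infty\big)=\Lambda_\gamma(z,\infty)\,(1+\gamma\alpha)^{-1/\gamma}.$$

Item 1 follows from Theorem 2 with $\rho_t=(1+\gamma z(1))/\kappa_t$.

For light tails, $z(1)=0$, $H_2(0)=2$ and $H_4(0)=24$. We also have $\frac tn\sum_i|\Delta_i^t|^4\to0$. Indeed, for $y_i\le0$ combine the two bounds in item 2 of Theorem 2, and for $y_i>0$ use the first bound and Lemma 8. The vector $w$ is standard Gaussian and independent of layer $t$, so for $p=2,4$,

$$\frac tn\sum_i\langle w,\kappa_tu_i^t\rangle^p=\langle w,e_t\rangle^pH_p(0)+o(1)\quad\text{in probability.}$$

Since $24/2^2=6$, item 2 follows.

For $d=\infty$ we have $\kappa_t=1/a$, so $Q_t\sim2a^2/t$. For Gaussian inputs, $b^2\sim2\|\Sigma\|\log t$ and $a\sim\|\Sigma\|/b$. This gives item 3. ∎

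*Proof of Theorem 4.* Take $N=n$, and let $p_1>p_2>\cdots$ be the points of $\Lambda$. Since $z(\tau)<p_1$, Theorem 2 shows that the ranked ratios converge to $(p_j-z(\tau))_+/(p_1-z(\tau))$. Thus $K_\tau=\#\{j:p_j>z(\tau)\}$.

*Item 1.* We use the following classical fact twice. If $\Gamma_j$ are the partial sums of independent standard exponentials, then the ratios $\Gamma_j/\Gamma_{j+1}$ are independent $\mathrm{Beta}(j,1)$ variables. Equivalently, the variables $j\log(\Gamma_{j+1}/\Gamma_j)$ are again independent standard exponentials.

We may write $p_j=-\log\Gamma_j$. By the fact, the variables $j(p_j-p_{j+1})$ are independent standard exponentials. Their partial sums are

$$\Gamma'_j=\sum_{i\le j}i(p_i-p_{i+1})=\sum_{i\le j}(p_i-p_{j+1})=H_1(p_{j+1}).$$

On $(p_{j+1},p_j)$ the function $H_1$ has slope $-j$. For $j\ge2$, the time that $K$ spends in state $j$ is therefore

$$\int_{p_{j+1}}^{p_j}\frac{dy}{H_1(y)}=\frac1j\log\frac{\Gamma'_j}{\Gamma'_{j-1}} .$$

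By the fact again, these times are independent exponentials with rates $j(j-1)$.

*Item 2.* Condition on $(p_i)_{i>j}$ and on $\Gamma_j'$. The excesses $p_i-p_{j+1}$, $i\le j$, then form a ranked uniform point of the simplex with sum $\Gamma'_j$. The conditioning determines the time $\tau_j$ at which $z$ reaches $p_{j+1}$. It also determines

$$D=\frac{\Gamma'_j}{j}\big(1-e^{-j(\tau-\tau_j)}\big).$$

We have $K_\tau=j$ exactly when $\tau_j\le\tau$ and all $j$ excesses are larger than $D$. In that case $z(\tau)=p_{j+1}+D$. Conditioning a uniform point of a simplex to have all coordinates above $D$, and then subtracting $D$ from each, gives a uniform point of a smaller simplex.

*Item 3.* By item 1, $\mathbb ET=\sum_{j\ge2}\frac1{j(j-1)}=1$. By item 2, the limit of $r^t_{(2)}/r^t_{(1)}$ has no atom except at zero, so the double limit equals $\mathbb P(K_\tau=1)$. The law of the absorption time of the coalescent [19] and Jacobi's identity give

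$$\mathbb P(K_\tau=1)=\sum_{j\ge0}(-1)^j(2j+1)e^{-j(j+1)\tau}=\prod_{j\ge1}(1-e^{-2j\tau})^3 .$$

*Item 4.* For either type of tail, $p_1>\max(p_2,z(\tau))$ almost surely. So whp the input of largest score attains $r^t_{(1)}$. By (11), its distance from $\mathbb Ex$ is within $2S=o(b)$ of the largest distance, which is of order $b$. For heavy-tailed or rotation-invariant laws, $Y$ depends only on this distance and is strictly increasing beyond $2S$. The input of largest score is then the farthest one. ∎
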